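# Size of Counterexamples in Polytree-Shaped Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-qualitative probabilistic network (SQPN) uses a mix of numbers and signs to describe a family of Bayesian networks. Evidence has a negative influence on a query unless it raises the probability of the query in some member of the family. This paper asks how many bits such a counterexample needs. For binary polytrees of bounded in-degree with $k$ observations, the worst case is $2^{\Theta(k)}$, up to a factor polynomial in the size of the network. The lower bound already holds for hidden Markov chains. Hence the certificate behind the published coNP-completeness of polytree inference does not have polynomial size, although it does for logarithmically many observations. We also show that binary polytrees encode all tree-structured systems of real quadratic equations, so any proof of coNP membership would put the Euclidean traveling salesman problem in NP. With multi-valued variables, polytree inference is complete for the universal theory of the reals, even with one observation.

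## Introduction

Qualitative probabilistic networks replace the tables of a Bayesian network by sign constraints (Wellman 1990; Druzdzel and Henrion 1993). In an SQPN, some nodes carry signs and the others carry numbers (Parsons and Dohnal 1993; Renooij and van der Gaag 2002). An inference asks whether the evidence moves the query in the same direction for every admissible choice of the missing numbers. De Campos and Cozman (2013) gave a linear-time algorithm for binary polytrees with one observation, and stated that the problem is coNP-complete with many. Their membership argument takes a falsifying distribution as the certificate and checks it by belief propagation. This presupposes that a falsifying distribution can be written down briefly, a question that seems not to have been examined.

We answer it and derive its consequences for the complexity of inference. There are three main results: (1) in the worst case, the shortest counterexample in a binary polytree has length exponential in the number of observations, and only polynomial in the size of the network; (2) binary polytrees can express any tree-structured system of quadratic equations over bounded real variables; (3) inference in multi-valued polytrees is $\forall\mathbb R$-complete, and bounding the number of states corresponds to bounding the treewidth of a system of real equations.

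## Semi-Qualitative Probabilistic Networks

Variables are binary until stated otherwise, and $V$ has states $v^0,v^1$. An *influence* of a parent $A$ on $V$ prescribes the sign ($\ge0$, $\le0$ or $=0$) of $P(v^1|a^1,\mathbf x)-P(v^1|a^0,\mathbf x)$ for all configurations $\mathbf x$ of the other parents. An *additive synergy* does the same for the mixed second difference with respect to two parents. An *ambiguous* assessment imposes no constraint. In particular, an ambiguous root may have any marginal.

**Definition 1** *An SQPN $\mathcal N$ is an acyclic digraph with a polytope of conditional probability tables at each node. At a quantitative node this is a single rational table. At a qualitative node it consists of all tables that obey given influences and additive synergies. We write $P\in\mathcal N$ for the Bayesian network obtained by choosing one table from each polytope.*

**Definition 2** *Given a query variable $Q$ and an observation $\mathbf e$ of $k\ge1$ other variables, let*
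$$\Delta(P)=P(q^1,\mathbf e)-P(q^1)P(\mathbf e),\qquad \Delta^*=\max_{P\in\mathcal N}\Delta(P).$$
*If $P(\mathbf e)>0$, the gain of $P$ is $P(q^1|\mathbf e)-P(q^1)=\Delta(P)/P(\mathbf e)$. A counterexample is a $P\in\mathcal N$ with positive gain, or equivalently with $\Delta(P)>0$. The problem* `SQPN-NEGINF` *asks whether there is no counterexample, and* `not-SQPN-NEGINF` *is its complement.*

Queries about positive influence are obtained by exchanging the states of $Q$. We consider *polytrees*, whose underlying undirected graph is a tree, with in-degree at most a constant $d$. Asymptotic notation may hide dependence on $d$. The input has $L$ bits. The *length* of a rational counterexample is the number of bits in its table entries, written as fractions.

Our constructions use Pearl's (1988) propagation in the following form. Let $V$ be $Q$ or an ancestor of $Q$. Put $\pi_V=P(v^1)$, and let $\rho_V$ be the probability of $v^1$ given the evidence on $V$'s side of the arc leading from $V$ towards $Q$ (all the evidence if $V=Q$). The gain is $\rho_Q-\pi_Q$.

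A polynomial is *multi-affine* if it has degree at most one in each variable. We identify the table of $V$ with the multi-affine polynomial $T_V$ that interpolates $P(v^1|\cdot)$. If $V$ is unobserved, has parents $U_1,\dots,U_r$, and has no child off the path to $Q$, then
$$\pi_V=T_V(\pi_{U_1},\dots,\pi_{U_r}),\qquad \rho_V=T_V(\rho_{U_1},\dots,\rho_{U_r}).\tag{1}$$
A root observed in state 1 has $\rho=1$. A *sensor of ratio* $\lambda>0$ on $V$ is an observed leaf, with $V$ as its only parent, whose observed state has probability $\lambda/(1+\lambda)$ given $v^1$ and $1/(1+\lambda)$ given $v^0$. Attaching it leaves $\pi_V$ unchanged and replaces $\rho_V$ by
$$\frac{\lambda\rho_V}{1+(\lambda-1)\rho_V}.\tag{2}$$
In every network we construct, $P(\mathbf e)>0$ for all $P\in\mathcal N$.

## Complexity Results

The known hardness results for SQPNs come from discrete problems (de Campos and Cozman 2005; 2013), and nothing below affects them. For the related credal networks, bounds on a posterior are attained at vertices of the local polytopes (Fagiuoli and Zaffalon 1998; Mauá et al. 2014), which provides short certificates. The same argument works for SQPNs whose observed nodes are all quantitative roots, because $P(\mathbf e)$ is then constant and $\Delta$ is affine in each table. This case includes the networks in the 2013 hardness proof.

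In general, however, $\Delta$ is quadratic in the table of a common ancestor of the query and the evidence. Probabilistic languages that allow many nonlinear constraints are known to encode real arithmetic (Ibeling et al. 2023). Here there is just one nonlinear inequality, and the tables vary independently.

The first two parts of this section give the lower and upper bounds on length. The last two give reductions from real equations. We use the following separation bound throughout, after clearing denominators.

**Lemma 3** (Jeronimo, Perrucci, and Tsigaridas 2013) *Let $C\subset\mathbb R^n$, $n\ge2$, be a compact connected set defined by $m$ polynomial equations and weak inequalities, and let $g$ be a polynomial. Suppose all these polynomials have degree at most an even number $D$ and integer coefficients of absolute value at most $H$, where $H\ge 2n+2m$. Then the minimum of $g$ on $C$ is zero or has absolute value at least $(2^{4-n/2}HD^n)^{-n2^nD^n}$.*

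For $D\le4$ this bound has the form $H^{-2^{O(n)}}$. It applies equally to maxima.

### Long Counterexamples

Repeated squaring is the usual source of doubly exponentially small numbers in real algebra. We obtain it from a single positive influence followed by two sensors.

**Theorem 4** *For every $m\ge3$ there is an SQPN $\mathcal W_m$ with $5m+2$ nodes, in-degree one and $2m+1$ observations, whose numbers are multiples of $1/4$ and whose qualitative assessments are all positive influences, such that:*

1. *counterexamples exist;*
2. *every counterexample has gain at most $2^{-2^{m+1}}$;*
3. *every rational counterexample has length at least $2^m$.*

**Proof** Take the chain
$$C_0\to A_1\to B_1\to C_1\to\cdots\to A_m\to B_m\to C_m=Q.$$
The root $C_0$ is uniform and has a sensor of ratio 3. Node $A_i$ is qualitative, with a positive influence from its parent, and has a sensor of ratio 3. Its table is thus $u\mapsto b_i+s_iu$, where $b_i,s_i\ge0$ and $b_i+s_i\le1$. Node $B_i$ has table $u\mapsto u/2$ and a sensor of ratio $1/3$. Node $C_i$ has table $u\mapsto(1+u)/2$.

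Let $g_i=\rho_{C_i}-\pi_{C_i}$. Then $g_0=1/4$, and $\rho_{C_i}\ge1/2$ for all $i$. Put $u_i=b_i+s_i\rho_{C_{i-1}}$. Equations (1) and (2) give
$$\pi_{A_i}=u_i-s_ig_{i-1},\qquad \rho_{A_i}=\frac{3u_i}{1+2u_i},\qquad \rho_{B_i}=\frac{u_i}{2(1+u_i)},$$
and therefore
$$g_i=\frac14\left(s_ig_{i-1}-\frac{u_i^2}{1+u_i}\right).\tag{3}$$

If $g_{i-1}>0$, choose $b_i=0$ and $s_i=g_{i-1}/2$. Then $u_i\le s_i$, so $g_i\ge g_{i-1}^2/16>0$. This proves the first claim.

For any choice of tables we have $s_i/2\le u_i\le1$, so Equation (3) yields $g_i\le s_i(8g_{i-1}-s_i)/32$. Hence $g_i>0$ implies
$$0<s_i<8g_{i-1}\qquad\text{and}\qquad g_i\le g_{i-1}^2/2.$$
In a counterexample all the $g_i$ are therefore positive, and $g_i\le2\cdot8^{-2^i}$ by induction. The second claim follows.

Finally, $0<s_m<16\cdot8^{-2^{m-1}}\le2^{-2^m}$. Since $s_m$ is the difference of two table entries, the product of their denominators exceeds $2^{2^m}$. $\square$

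For instance, $\mathcal W_{40}$ has 202 nodes, and each of its rational counterexamples takes more than $10^{12}$ bits.

### Few Observations

The next result shows that only observations can cause this growth. Long stretches of unobserved qualitative nodes cost a polynomial factor.

**Theorem 5** *In a binary polytree SQPN with $k$ observations, either $\Delta^*=0$ or $|\Delta^*|\ge2^{-2^{O(k)}\mathrm{poly}(L)}$. If a counterexample exists, then there is a rational one of length $2^{O(k)}\mathrm{poly}(L)$.*

**Proof** Let $\mathcal T$ be the smallest subtree containing $Q$ and the observed nodes. Each component outside $\mathcal T$ is attached to it by one arc. If the arc leaves $\mathcal T$, the component sums out to one. If it is an arc $U\to V$ entering $\mathcal T$, the component matters only through $P(u^1)$. This number is affine in each table of the component, so it ranges over an interval whose ends are attained at vertices and have $\mathrm{poly}(L)$ bits.

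The *blocks* of $V\in\mathcal T$ are its table and the marginals of its parents outside $\mathcal T$. Blocks vary independently over polytopes of bounded dimension. Averaging over the outside parents gives a network on $\mathcal T$, in which the table of $V$ is affine in each block of $V$.

Call $Q$, the observed nodes and the nodes of degree at least three in $\mathcal T$ *special*. There are at most $2k$ of them, and the other nodes form at most $2k$ paths. On each path, the ancestors of $Q$, if any, form a subpath directed towards $Q$. Make its first node special too, and call the rest of it a *run*. Every node of a run has exactly one parent and one child in $\mathcal T$.

Each block lies in the relative interior of a unique face of its polytope. Choose a maximizer of $\Delta$ for which the sum of the dimensions of these faces is least. If $V$ is neither $Q$ nor an ancestor of $Q$, then $P(q^1)$ does not depend on its blocks. So $\Delta$ is affine in each of them, and by minimality they are at vertices.

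We claim that at most one node in each run has a block that is not at a vertex. Suppose that $V_i$ and $V_j$ both do, where $V_{i-1}\to V_i\to\cdots\to V_j$. Let these two blocks move along chords of their faces through the current points, with affine parameters $a$ and $b$.

Write the table of $V_h$ as $f_h(u)=c_h+s_hu$, and put $f=f_j\circ\cdots\circ f_i$ and $x=P(v_{i-1}^1)$. The probabilities $P(q^1,\mathbf e)$ and $P(\mathbf e)$ depend on $(a,b)$ only through $f$, and are affine in $f$. The probability $P(q^1)$ depends only on $f(x)=P(v_j^1)$. Hence, as long as $f(x)$ keeps its current value $\xi$, the function $\Delta$ is affine in the slope of $f$. That slope is $\kappa s_i(a)s_j(b)$ for a constant $\kappa$, while
$$f(x)=c_j(b)+s_j(b)w(a),$$
where $w(a)=P(v_{j-1}^1)$ is affine in $a$. There are two cases.

1. *The function $w$ is constant, or $s_j(b)=0$.* Moving $a$ alone preserves $f(x)$. Then $\Delta$ is affine in $a$ with an interior maximum, so it is constant. Moving $a$ to an end of its chord contradicts minimality.

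2. *Otherwise,* write $s_i=\alpha w+\beta$. Move $b$, and let $a$ follow the curve $w(a)=(\xi-c_j(b))/s_j(b)$. The slope of $f$ becomes
$$\kappa\big(\alpha(\xi-c_j(b))+\beta s_j(b)\big),$$
which is affine in $b$. Again $\Delta$ is constant along the curve. If $a$ or $b$ reaches an end of its chord, minimality is contradicted. The only other way for the curve to stop is that $s_j(b)$ tends to zero while $w$ stays bounded. Then the affine functions $\xi-c_j$ and $s_j$ are proportional and $a$ has not moved. The limit is a maximizer that falls under the first case.

This proves the claim. Mark the special nodes and the exceptional node of each run, at most $6k$ nodes in all. Freeze the blocks of all other nodes at their current vertices. The maximum over the remaining blocks is still $\Delta^*$.

Now sum out every node that is neither marked nor a parent of a marked node. This leaves a tree with $O(k)$ variables and $O(k)$ factors of bounded size, whose constants have $\mathrm{poly}(L)$ bits. Variable elimination computes $\Delta$ from it with $O(k)$ additions, subtractions and multiplications. Introduce an unknown and an equation of degree at most two for each operation. The solution set is the graph of a continuous map on a product of polytopes, so it is compact and connected. Lemma 3, with $O(k)$ unknowns, gives the bound on $|\Delta^*|$.

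For the last statement, take a maximizer in the original network. Write each table as a convex combination of the boundedly many vertices of its polytope, and round the weights to $B$ bits, keeping them nonnegative with sum one. The probability of any event changes by $O(L2^{-B})$, and so does $\Delta$. Thus $B=2^{O(k)}\mathrm{poly}(L)$ preserves a positive value. $\square$

A rational counterexample can be checked by belief propagation, so we recover part of the published upper bound.

**Corollary 6** `SQPN-NEGINF` *is in coNP for binary polytrees with $O(\log L)$ observations.*

### Binary Polytrees and Real Equations

Theorem 4 does not exclude certificates in some more compact notation. We now show that a short certificate of any kind would have consequences well beyond SQPNs.

**Definition 7** *An instance of* `QUAD` *consists of real variables, each restricted to a closed bounded interval with rational ends, and equations $p=0$, where each $p$ is a rational polynomial of degree at most two in at most three variables. The question is whether there is a solution. The incidence graph joins each equation to its variables. In* `TREE-QUAD` *this graph is a tree, and in* `QUAD`$(w)$ *it has treewidth at most $w$.*

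A polytree can use each marginal only once, whereas an equation uses a variable repeatedly. We force independent copies of a variable to agree by letting the prior compute an arithmetic mean while the posterior computes a harmonic mean.

**Definition 8** *A twin formula is a rooted tree in which every node outputs a pair of reals. A leaf outputs $(t,1/t)$, where $t$ is a parameter of its own ranging over $[c,2c]$, with $c\in\{1/2,1\}$. A gate has at most 16 inputs $(x_i,z_i)$ and outputs $(F(x_1,x_2,\dots),G(z_1,z_2,\dots))$, where $F$ and $G$ are rational multi-affine polynomials.*

**Lemma 9** *Given a twin formula whose output $(x,z)$ always has $z>0$, we can build in polynomial time a binary polytree SQPN of in-degree at most 17 whose members correspond to the choices of leaf parameters and have gain $\eta(1/z-x)$, for a constant $\eta>0$.*

**Proof** We use an observed root as a switch, as do de Campos and Cozman (2013). Let $\tilde F$ and $\tilde G$ be multi-affine, with values in $[1/4,3/4]$ and $[0,1]$ respectively on the unit cube. Give a node $V$ an extra parent $R$, a root with $P(r^1)=1/4$ that is observed at $r^1$. Let the table of $V$ be $\tilde G$ given $r^1$ and $(4\tilde F-\tilde G)/3$ given $r^0$. These entries lie in $[0,1]$, and Equation (1) gives
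$$\pi_V=\tilde F(\pi_{U_1},\dots,\pi_{U_r}),\qquad\rho_V=\tilde G(\rho_{U_1},\dots,\rho_{U_r}).\tag{4}$$

For each subformula with output $(x,z)$, we build a node $V$ and rational affine maps $X,Z$ such that $x=X(\pi_V)$, $z=Z(\rho_V)$, and $Z([0,1])$ is exactly the range of $z$.

For a leaf, $V$ is an ambiguous root with a sensor of ratio 2. Then $1-\rho_V/2=1/(1+\pi_V)$, so we take $X(u)=c(1+u)$ and $Z(u)=(1-u/2)/c$.

For a gate, the parents of $V$ are the nodes built for its inputs. Put $\bar F(\mathbf u)=F(X_1(u_1),\dots)$ and $\bar G(\mathbf u)=G(Z_1(u_1),\dots)$. The inputs depend on disjoint sets of leaves, so the range of $z$ is the range of $\bar G$ on the cube. This is an interval whose ends are attained at corners. Let $Z$ map $[0,1]$ onto it, and define $\tilde G$ by $Z\circ\tilde G=\bar G$, with $\tilde G=0$ if the interval is a point. Let $B$ be the least positive integer bounding $|\bar F|$ at the corners. Set $\tilde F=1/2+\bar F/(4B)$ and $X(u)=4B(u-1/2)$, and apply Equation (4).

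All numbers have polynomial length. Indeed, by multi-affinity, $\log B$ is at most the sum of the corresponding logarithms at the inputs plus a term linear in the size of the gate. The same holds for the magnitudes of the ends of the range of $z$ and for their common denominator.

At the top node $V$, both $Z(0)$ and $Z(1)$ are positive. Attach a sensor of ratio $Z(1)/Z(0)$. By Equation (2), the new value of $\rho_V$ satisfies $W(\rho_V)=1/z$, where $W(u)=u/Z(1)+(1-u)/Z(0)$. Let $B$ bound $|X|$ and $|W|$ on $[0,1]$. Add a child $Q$ of $V$ by Equation (4), with $\tilde F=1/2+X/(4B)$ and $\tilde G=1/2+W/(4B)$. The gain is $(1/z-x)/(4B)$. $\square$

**Lemma 10** *Given an instance of* `TREE-QUAD`*, we can build in polynomial time a twin formula whose output always satisfies $x,z>0$ and $xz\ge1$, and which attains $xz=1$ if and only if the instance is solvable.*

**Proof** Rescale all variables to $[1,2]$. Scale each equation so that the absolute values of its coefficients sum to at most $1/2$. By splitting variables into copies, joined by suitably scaled equations $(\xi-\xi')^2+(\xi-\xi'')^2=0$, we may assume that every variable occurs in at most two equations and that some variable occurs in only one. Root the incidence tree at that variable. Every variable then has at most one equation directly below it.

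Let $S_\xi$ be the set of values of $\xi$ that extend to a solution of all equations below $\xi$. By induction we build a formula for each $\xi$ with
$$x,z>0,\qquad xz\ge1,\qquad\{x:(x,z)\text{ is an output with }xz=1\}=S_\xi.\tag{5}$$
The formula for the root proves the lemma.

If there is no equation below $\xi$, a leaf suffices. Otherwise let the equation be $p(\xi_0,\dots,\xi_r)=0$, with $\xi_0=\xi$ and $r\le2$. The new gate has these inputs, at most 16 in total:

- the outputs $(x_i,z_i)$ of the formulas for $\xi_1,\dots,\xi_r$;
- two leaves $(x_0,z_0)$ and $(o,1/o)$, with $x_0,o\in[1,2]$;
- leaves $(1/t_{ij},t_{ij})$ with $t_{ij}\in[1,2]$, for $0\le i\le r$ and $1\le j\le4$.

Denote by $(\mu_a,\nu_a)$ the following $N=4r+6$ pairs:
$$(o,\,1/o),\qquad(x_0,\,z_0),\qquad(o\,x_i/t_{ij},\ z_i\,t_{ij}/o).$$
Each $\mu_a$ is a product of first coordinates of distinct inputs, and $\nu_a$ is the product of the matching second coordinates. So $\mu_a\nu_a\ge1$.

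Obtain $h$ from $p$ by replacing each square $\xi_i^2$ with $t_{i1}t_{i2}$ and every other occurrence of $\xi_i$ with $t_{i1}$. Obtain $h'$ in the same way from $t_{i3}$ and $t_{i4}$. The gate outputs the multi-affine expressions
$$x=\frac1N\sum_a\mu_a,\qquad z=\bar z+\frac{hh'}{32N^3},\qquad\text{where }\ \bar z=\frac1N\sum_a\nu_a.$$

Let $\delta=\max_{i,j,j'}|t_{ij}-t_{ij'}|\le1$. Then
$$x\bar z\ \ge\ \frac1{N^2}\sum_{a,b}\frac{\mu_a}{\mu_b}\ =\ 1+\frac1{N^2}\sum_{a<b}\frac{(\mu_a-\mu_b)^2}{\mu_a\mu_b}\ \ge\ 1+\frac{\delta^2}{4N^2},\tag{6}$$
because the terms indexed by $ij$ and $ij'$ contribute $(t_{ij}-t_{ij'})^2/(t_{ij}t_{ij'})$.

A monomial of degree at most two changes by at most $4\delta$ when its arguments move by at most $\delta$ within $[1,2]$. Hence $|h-h'|\le2\delta$ and $hh'\ge-(h-h')^2/4\ge-\delta^2$. Also $\bar z\ge1/(No)\ge1/(2N)$. With $\theta=\delta^2/(16N^2)$ we obtain $z\ge(1-\theta)\bar z>0$ and
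$$xz\ge(1+4\theta)(1-\theta)\ge1+2\theta.$$

Suppose $xz=1$. Then $\delta=0$, so $t_{ij}=t_i$ for all $j$, and $hh'=p(t_0,\dots,t_r)^2$. It follows that $p(t_0,\dots,t_r)=0$ and $x\bar z=1$. Equality in (6) forces $\mu_a\nu_a=1$ for all $a$, and forces all the $\mu_a$ to be equal. Thus $x_iz_i=1$ and $x_i=t_i$ for every $i$, and $x=o=x_0$. By induction $x_i\in S_{\xi_i}$ for $i\ge1$, and so $x\in S_\xi$.

Conversely, take a solution of the equations below $\xi$. By induction we can make each $x_i$ equal to the value of $\xi_i$, with $x_iz_i=1$. Setting $t_{ij}=x_i$ and $o=x_0$ gives the output $(x_0,1/x_0)$. This establishes (5). $\square$

To pass from equations to a strict inequality, we follow the standard practice of adding a quantity below the separation bound (see Schaefer and Štefankovič 2017). The network $\mathcal W_m$ supplies it.

**Theorem 11** `TREE-QUAD` *reduces in polynomial time to* `not-SQPN-NEGINF` *on binary polytrees of in-degree at most 17.*

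**Proof** Lemmas 9 and 10 give a network $\mathcal N_1$ whose gain is never positive, and can be zero exactly when the instance is solvable. If it is unsolvable, then $\Delta^*<0$ by compactness. Theorem 5 then bounds every gain by $\Delta(P)/P(\mathbf e)\le\Delta^*\le-2^{-2^m}$, where $m\ge3$ is a fixed multiple of the size of $\mathcal N_1$.

Take disjoint copies of $\mathcal N_1$ and $\mathcal W_m$, with their evidence. Give their query nodes a common child $Q$ with table $(u_1+u_2)/2$. By Equation (1), the gain at $Q$ is the average of the two gains, which can be chosen independently. By Theorem 4, this average can be positive if the instance is solvable and is always negative otherwise. $\square$

**Corollary 12** *If* `SQPN-NEGINF` *is in coNP for these networks, then deciding $\sum_i\sqrt{a_i}\le K$ for positive integers $a_i,K$ is in NP. So is the decision version of the Euclidean traveling salesman problem.*

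**Proof** Use variables $r_i\in[0,a_i]$ and $\sigma_i\in[0,K]$, with equations $r_i^2=a_i$, $\sigma_1=r_1$ and $\sigma_i=\sigma_{i-1}+r_i$. The incidence graph is a tree. For the traveling salesman problem on integer points, guess a tour together with a certificate for its length. $\square$

Membership of these problems in NP has been open since Garey, Graham, and Johnson (1976). The best upper bounds we know for sums of square roots lie in the counting hierarchy (Allender et al. 2009; Meiburg 2026).

### Multi-Valued Variables

We now let quantitative nodes have any finite number of states, with explicit tables. The query, the qualitative nodes and their parents remain binary. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. `QUAD` is $\exists\mathbb R$-complete, already for equations $x=1$, $x+y=z$ and $xy=1$ over $[1/2,2]$ (Abrahamsen, Adamaszek, and Miltzow 2018).

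**Lemma 13** *Given an instance of* `QUAD`*, we can compute in polynomial time multi-affine polynomials $f$ and $g$, as lists of monomials, such that the instance is solvable if and only if $f-g^2$ takes a positive value on the unit cube.*

**Proof** Rescale the variables to $[0,1]$. Replace each occurrence of a square $\xi^2$ by $\xi\xi'$, with a new variable $\xi'$ and the equation $\xi=\xi'$. All equations $p_j=0$ are now multi-affine. By Lemma 3, the minimum of $\sum_jp_j^2$ is zero or exceeds $2^{-2^m}$, where $m\ge1$ is a fixed polynomial in the input size.

Take new variables $\tau_1,\dots,\tau_m\in[0,1]$, and put $R_0=1$ and $R_i=\tau_iR_{i-1}-\tau_i^2$. Then $\max R_i=(\max R_{i-1})^2/4$, so $0<\max R_m\le2^{-2^m}$. Hence $H=R_m-\sum_jp_j^2$ takes a positive value exactly when the instance is solvable. It has polynomially many monomials and degree at most two in each variable. Scale it so that the absolute values of its coefficients sum to at most 4.

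We now polarize $H$. For each variable $t_i$ of $H$, take $a_i,b_i\in[0,1]$. Obtain the multi-affine polynomial $\hat H$ by replacing $t_i^2$ with $a_ib_i$ and first powers of $t_i$ with $(a_i+b_i)/2$. At $t_i=(a_i+b_i)/2$ we have $a_ib_i=t_i^2-(a_i-b_i)^2/4$. All factors lie in $[0,1]$, so each monomial changes by at most $\sum_i(a_i-b_i)^2/4$. Therefore
$$\hat H(\mathbf a,\mathbf b)-\sum_i(a_i-b_i)^2\ \le\ H\Big(\frac{\mathbf a+\mathbf b}2\Big),\tag{7}$$
with equality when $\mathbf a=\mathbf b$. The two sides thus have the same maximum.

Let $g$ be the sum of all the variables $a_i,b_i$, and let $e_2$ be the sum of the products of all pairs of distinct ones. Then $f=\hat H+2e_2+2\sum_ia_ib_i$ is multi-affine, and the left side of (7) equals $f-g^2$. $\square$

The next construction uses the nested subspaces of hierarchical tensor formats (Hackbusch and Kühn 2009). It turns real weights into probabilities by shifting and scaling, in the manner of Turakainen (1969).

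**Theorem 14** `SQPN-NEGINF` *is $\forall\mathbb R$-complete for multi-valued polytrees. This holds with one observation, in-degree two, and no qualitative nodes other than ambiguous binary roots.*

**Proof** Variable elimination computes $\Delta$ from the table entries with polynomially many arithmetic operations. So the existence of a counterexample is in $\exists\mathbb R$.

For hardness, take $f,g$ from Lemma 13 and any rooted binary tree whose leaves are their variables. For a tree node with the set $A$ of variables below it, view $f$ and $g$ as polynomials in the variables outside $A$. Let $\mathcal U_A$ be the linear span of their coefficients, which are polynomials in $A$. Choose a basis among these coefficients. Its size is at most the total number of monomials of $f$ and $g$.

Suppose the children of the node have sets $A'$ and $A''$. A member of $\mathcal U_A$, viewed as a polynomial in $A''$, has coefficients in $\mathcal U_{A'}$, and symmetrically. Hence $\mathcal U_A\subseteq\mathcal U_{A'}\otimes\mathcal U_{A''}$. Each basis element is therefore a bilinear form in the bases of the children, and linear algebra finds this form in polynomial time.

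We place a random variable $S_A$ at each tree node so that every member of $\mathcal U_A$ is the expectation of a known function of $S_A$. At a leaf, $S_A$ is an ambiguous binary root whose marginal is the variable of that leaf. At an inner node, the parents $S_{A'}$ and $S_{A''}$ are independent. So the $D$ basis elements of $\mathcal U_A$ are the expectations of functions $h_1,\dots,h_D$ of the two parents. Let $B$ be the least positive integer bounding all $|h_j|$. Give $S_A$ the states $0,\dots,D$, with
$$P(S_A=j\mid S_{A'},S_{A''})=\frac{B+h_j}{2DB}\qquad(1\le j\le D),$$
and the remaining mass on state 0. The $j$th basis element is then the expectation of $2DB\cdot\mathbf 1[S_A=j]-B$. As in Lemma 9, the logarithms of the bounds $B$ add up along the tree, so all numbers have polynomial length.

At the top variable $S$ we obtain functions $\varphi,\psi$ with $\mathbb E\varphi=f$ and $\mathbb E\psi=g$. Add a child $S^*=(S,\sigma)$, where $\sigma=\pm1$ is an independent fair sign, and put
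$$\alpha=\psi+\sigma,\qquad\beta=\psi+\sigma(\varphi-\psi^2).$$
Then $\mathbb E\alpha=\mathbb E\beta=g$ and $\mathbb E[\alpha\beta]=f$. Give $S^*$ two binary children $Q$ and $E$, with $P(q^1|S^*)=1/2+\eta\alpha$ and $P(e^1|S^*)=1/2+\eta\beta$. Here $\eta>0$ is chosen to keep these entries in $[1/4,3/4]$. Observing $e^1$ gives $\Delta=\eta^2(f-g^2)$, and Lemma 13 completes the reduction. $\square$

The single-observation problem thus passes from linear time in the binary case to $\forall\mathbb R$-completeness. Between the two, the number of states plays the role of treewidth.

**Theorem 15** *For every $w$ there is an $\ell$ such that* `QUAD`$(w)$ *reduces in polynomial time to* `not-SQPN-NEGINF` *on polytrees with at most $\ell$ states per node, in-degree two and one observation. Conversely, for all $\ell$ and $d$ there is a $w$ such that* `not-SQPN-NEGINF` *on polytrees with at most $\ell$ states, in-degree $d$ and any number of observations reduces in polynomial time to* `QUAD`$(w)$.

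**Proof** For the first part, we choose the binary tree in Theorem 14 so that $\dim\mathcal U_A$ is bounded in terms of $w$. Join two variables if they share an equation $p_j$ in Lemma 13. This graph has treewidth $O(w)$, because equations have bounded arity and each new copy $\xi'$ is local to one original equation.

Take a binary tree decomposition of width $O(w)$, and hang each variable as a leaf from a bag containing it. Duplicating bags and suppressing unneeded nodes gives a binary tree on the variables. For each of its sets $A$ there is a bag $K$ such that the variables of any equation lie within $A\cup K$ or within $A^c\cup K$. Put $\tau_1,\dots,\tau_m$ in a second tree, adding them one at a time in this order. Join the two trees, and replace each leaf by its pair $a_i,b_i$.

The part of $f$ that comes from the equations contributes at most $2\cdot4^{|K|}$ dimensions to $\mathcal U_A$, since on one side of the cut each of its monomials uses only copies of variables in $K$. The part from $R_m$ contributes at most two, since $R_m$ is affine in each $R_i$. The polynomials $g$, $e_2$ and $\sum a_ib_i$ contribute only constants and the corresponding sums over $A$. So the number of states is bounded.

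For the converse, compute $P(q^1,\mathbf e)$, $P(q^1)$ and $P(\mathbf e)$ by variable elimination along the polytree, multiplying in the messages of children one at a time. Introduce a variable and an equation for each operation. Express each qualitative inequality through the range of an auxiliary variable. All variables have known bounded ranges, and only $O(\ell)$ of them cross each arc. The treewidth is therefore bounded in terms of $\ell$ and $d$.

By Lemma 3, $\Delta^*>0$ is equivalent to $\Delta^*\ge2^{-2^m}$, where $m$ is a fixed polynomial in $L$. To express this, add the equations $y_0=1/2$, $y_i=y_{i-1}^2$ for $1\le i\le m$, and $\Delta=y_m+y$, with all new variables in $[0,1]$. The treewidth remains bounded. $\square$

## Conclusion

Comparing a posterior with its own prior makes SQPN inference a problem about real numbers, even on very simple graphs. First, counterexamples in binary polytrees need $2^{\Theta(k)}$ bits in the worst case, up to a polynomial factor. The natural coNP certificate therefore fails in general and works for logarithmically many observations. Second, binary polytrees encode tree-structured real quadratic systems, including sums of square roots. Finally, inference in multi-valued polytrees is $\forall\mathbb R$-complete, so it is not in coNP unless $\mathsf{NP}=\exists\mathbb R$. It is in coNP for every fixed number of states and in-degree exactly when `QUAD`$(w)$ is in NP for every fixed $w$.

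We have not shown that the binary problem lies outside coNP, which would separate NP from $\exists\mathbb R$. For any fixed $d\ge17$, its complement lies between `TREE-QUAD` and `QUAD`$(w)$ for some constant $w$. Whether it is equivalent to either remains open.
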